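# On the number of solutions needed to generate the robust ε-efficient front of multi-objective fractional programming problems with unequal tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider robust multi-objective programs with $l$ convex/concave ratios on a compact convex feasible set. We ask how many feasible points are needed for their convex hull to match every feasible point up to a vector tolerance $\varepsilon$. For ratios in $[0,1]$ and denominators in $[1,\kappa]$, we determine the worst-case number, up to factors depending only on $l$, in three cases: the denominators are constant, there are two objectives, or the two smallest tolerances differ by a factor of at most $e\kappa$. The first case gives the optimal vertex bound for approximating convex bodies in an elongated box. We then show that the formula does not hold in general. If $l\ge3$, one objective is exact and the others have tolerance $\delta$, then convex problems need $\Theta(\delta^{-l/2})$ points in the worst case. A single linear denominator, arbitrarily close to a constant, can force $\Omega(\delta^{-l/2-\gamma})$ points, where $\gamma>0$ is absolute.

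**Keywords:** multi-objective fractional programming; robust optimization; vector tolerance; parametric approach; polytope approximation; lower bound

**Mathematics Subject Classification:** 90C17, 90C29, 90C32, 52A27

## 1. Introduction

In robust fractional programming, each ratio is evaluated at the worst realization of its data; see [13]. Soleimani Manesh, Saraj, Alizadeh and Momeni [19] studied $l$ worst-case ratios $R_i=F_i/G_i$, each with its own tolerance $\varepsilon_i$. Their ε-optimality conditions, and through them their ε-saddle points, come from a parametric criterion of Dinkelbach type [9]. Suppose that $\bar r=R(\bar x)-\varepsilon\ge0$. By [19, Lemma 3.4], a feasible point $\bar x$ is robust weakly ε-efficient if and only if some nonzero $\bar\mu\ge0$ satisfies

$$\sum_{i=1}^l\bar\mu_i\,[F_i(y)-\bar r_iG_i(y)]\ge0\tag{1.1}$$

for every feasible $y$. One way to improve this criterion is to check (1.1) only on a finite set, chosen before $\bar x$ and $\bar\mu$, at the cost of an additional tolerance. The convex hull of such a test set represents all trade-offs of the problem. We study how small the set can be.

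Several related counts are known. For general problems with a common tolerance $\delta$, approximate Pareto sets have worst-case size of order $\delta^{-(l-1)}$ [18]. This order does not change when one objective must be matched exactly [14]. These works use multiplicative errors; see [7] for convex sets. Diakonikolas and Yannakakis [8] introduced approximate Pareto sets in which convex combinations are allowed. For convex problems, the theorems of Dudley [10] and of Bronshteyn and Ivanov [6] give the order $\delta^{-(l-1)/2}$; see [1] for algorithms.

Unequal tolerances correspond to convex bodies in a box with sides $L_i=1/\varepsilon_i$, and such elongated bodies were studied in [3–5]. The strongest general bound that we know is the volume-sensitive bound of Arya and Mount [4], which gives $O((L_1\cdots L_l)^{(l-1)/(2l)})$ facets. The results for convex sets do not apply to fractional problems, whose upper images need not be convex. The work on approximate fractional solutions that we know, such as [15, 19], concerns conditions for one solution at a time.

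To state our results, let $0\le R_i\le1$, $1\le G_i\le\kappa$ and $0\le\varepsilon_1\le\dots\le\varepsilon_l\le1$, where $l\ge2$ and $\varepsilon_2>0$. Put

$$L_i=1/\varepsilon_i,\qquad T=1+\log\kappa,\qquad \Lambda=\log(\varepsilon_2/\varepsilon_1)\in[0,\infty],$$

$$B(\varepsilon,\kappa)=\sqrt{L_2\min\{L_2,T+\Lambda\}}\ \prod_{i=3}^l\sqrt{L_i\min\{L_i,T\}}.\tag{1.2}$$

We prove that the worst-case number of points is always at least of order $B$. It is exactly of order $B$ if $\kappa=1$, or $l=2$, or $\Lambda\le T$. The constants depend only on $l$, and not on the number of variables or the uncertainty sets. For $\kappa=1$, this replaces the power of $L_1/L_2$ in the bound of [4] by the square root of a logarithm.

These three cases suggest that bounded denominators never change the order of growth. We disprove this for every $l\ge3$ and $\kappa>1$: when $\varepsilon=(0,\delta,\dots,\delta)$, the worst-case number exceeds $B$ by a power of $1/\delta$. We do not determine the exact exponent in that case.

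Our upper bounds adapt the net argument of [6, 10], in a form related to Minty's parametrization [17]. The nearest-point map is replaced by an equilibrium of a weighted skew form, as in skew-symmetric bilinear utility theory [12]. The last lower bound uses a self-similar set [16]. It is close in spirit to the vertical curves of dimension greater than two constructed by Antonelli and Young [2] in the Heisenberg group.

Section 2 contains the definitions. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 concludes the paper.

## 2. Preliminaries

Following [19], consider the problem

$$\text{(UMFP)}\qquad\min\Big(\frac{f_1(x,u_1)}{g_1(x,v_1)},\dots,\frac{f_l(x,u_l)}{g_l(x,v_l)}\Big)\quad\text{s.t.}\quad h_j(x,w_j)\le0\ \text{ for all }j,\quad x\in\mathcal C,$$

with uncertain parameters $u_i\in\mathcal U_i$, $v_i\in\mathcal V_i$ and $w_j\in\mathcal W_j$. Let $X$ be the set of points that are feasible for all parameters. The robust counterpart minimizes $R=(R_1,\dots,R_l)$ over $X$, where

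$$R_i=F_i/G_i,\qquad F_i=\max_{u_i\in\mathcal U_i}f_i(\cdot,u_i),\qquad G_i=\min_{v_i\in\mathcal V_i}g_i(\cdot,v_i).$$

We assume that $X$ is nonempty, compact and convex. On $X$, each $F_i$ is continuous, convex and non-negative, and each $G_i$ is continuous, concave and positive. A *problem* means any such triple $(X,F,G)$, in any finite dimension. After multiplying the data by positive constants, we have

$$0\le R_i\le1,\qquad1\le G_i\le\kappa\qquad\text{on }X.\tag{2.1}$$

The tolerances are ordered as in Section 1. Inequalities between vectors are componentwise, and $a_+=\max\{a,0\}$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $l$.

**Definition 2.1** ([19]). *A point $\bar x\in X$ is robust weakly ε-efficient if no $x\in X$ satisfies $R_i(x)<R_i(\bar x)-\varepsilon_i$ for all $i$. For $\varepsilon=0$, it is called robust weakly efficient.*

**Definition 2.2.** *Let $S\subseteq X$ be finite.*

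*(i) $S$ is an ε-generator if for every $x\in X$ there is $y\in\operatorname{co}S$ with $R(y)\le R(x)+\varepsilon$.*

*(ii) $S$ is an ε-test set if for every $x\in X$ and $\mu\in\mathbb R^l_+$ there is $y\in S$ with*

$$\sum_{i=1}^l\mu_i\,[F_i(y)-(R_i(x)+\varepsilon_i)G_i(y)]\le0.\tag{2.2}$$

*A test set is efficient if all its points are robust weakly efficient.*

These notions are unchanged when $F_i$ and $\varepsilon_i$ are multiplied by the same positive number. Let $N(\varepsilon,\kappa)$ be the supremum, over all problems satisfying (2.1), of the least size of an ε-generator.

**Lemma 2.3.** *Let $S$ be an ε-test set.*

*(i) $S$ is an ε-generator.*

*(ii) Let $\bar x\in X$, $\varepsilon'\in\mathbb R_+^l$ and $\bar r=R(\bar x)-\varepsilon'$. If a nonzero $\bar\mu\ge0$ satisfies (1.1) for all $y\in S$, then $\bar x$ is robust weakly $(\varepsilon+\varepsilon')$-efficient.*

*Proof.* (i) Fix $x$. By the minimax theorem for matrix games, there is a probability vector on $S$ under which each of the $l$ brackets in (2.2) has non-positive mean. Each bracket is convex in $y$, so the barycenter $y$ satisfies $R(y)\le R(x)+\varepsilon$.

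(ii) Suppose that $R_i(x)+\varepsilon_i<\bar r_i$ for all $i$. Then the point $y\in S$ given by (2.2) for $(x,\bar\mu)$ violates (1.1). □

We prove upper bounds for efficient test sets and lower bounds for arbitrary generators. Hence our estimates hold for both notions.

**Lemma 2.4** ([11]). *Let $X\subseteq\mathbb R^n$ be nonempty, compact and convex. Suppose that $\varphi(y,x)$ is continuous on $X\times X$, concave in $x$, and zero for $x=y$. Then some $y\in X$ satisfies $\varphi(y,x)\le0$ for all $x\in X$.*

## 3. Upper bound theorems

In this section, we construct test sets from solutions of (1.1) whose weights depend on the objective values.

**Lemma 3.1.** *Let $\psi_1,\dots,\psi_l$ be continuous non-negative functions of one variable, one of which is a positive constant. Then there is a robust weakly efficient $y\in X$ such that*

$$\sum_{i=1}^l\psi_i(R_i(y))\,G_i(x)G_i(y)\,[R_i(y)-R_i(x)]\le0\qquad\text{for all }x\in X.\tag{3.1}$$

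*Proof.* The left side equals $\sum_i\psi_i(R_i(y))[F_i(y)G_i(x)-G_i(y)F_i(x)]$. This is concave in $x$, so Lemma 2.4 applies. A point $x$ that is strictly better than $y$ in all objectives would violate (3.1). □

Throughout this section, put $\eta=1/(2l\kappa^2)$. Note that $T\le\log(1/\eta)\le CT$.

**Definition 3.2.** *A continuous function $\psi:[0,L]\to\mathbb R_+$ fits a pair $(\theta,\rho)\in\mathbb R_+\times[0,L]$ if*

$$(\theta-\psi(r))(r-\rho)\le\theta/2+\eta\qquad\text{for all }r\in[0,L].$$

**Lemma 3.3.** *(i) If $L\ge T$, there is a family $\mathcal E(L)$ of at most $C\sqrt{TL}$ functions such that every pair with $\theta\le1/\eta$ is fitted by one of them.*

*(ii) If $P\ge1$, there is a family $\mathcal A(L,P)$ of at most $4\sqrt P$ functions such that every pair with $\theta L\le\eta P$ is fitted by one of them.*

*Proof.* Since $\theta\ge0$, replacing a function by its positive part preserves the inequality in Definition 3.2. We may therefore ignore the sign condition. Write $d=r-\rho$.

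(i) Put $\tau=T/L\le1$ and

$$z^*=\log(1+\theta/\eta)-\tau\rho\in[-T,\log(1+\eta^{-2})].$$

Round $z^*$ down to $z\in\sqrt\tau\,\mathbb Z$ and put $a=z^*-z$. There are at most $CT/\sqrt\tau=C\sqrt{TL}$ possible values of $z$. For $\psi(r)=\eta(e^{z+\tau r}-1)$, we have

$$(\theta-\psi(r))d=(\theta+\eta)(1-e^{\tau d-a})d.$$

This is positive only for $0<d<a/\tau$. In that range it is at most $(\theta+\eta)(a-\tau d)d\le(\theta+\eta)/4$.

(ii) The number $z^*=(\theta L/\eta-P\rho/L)/\sqrt P$ lies in $[-\sqrt P,\sqrt P]$. Put $z=\lfloor z^*\rfloor$, $a=z^*-z$ and $\psi(r)=(\eta/L)(z\sqrt P+Pr/L)$. Then

$$(\theta-\psi(r))d=\eta\,(a\sqrt P-Pd/L)\,d/L\le\eta/4.\qquad\square$$

**Theorem 3.4.** *Every problem satisfying (2.1) has an efficient ε-test set with at most $CL_2\cdots L_l$ points. If $\varepsilon_1>0$, it also has one of size at most*

$$C\Big(1+\frac\Lambda T\Big)\prod_{i=2}^l\sqrt{L_i\min\{L_i,T\}}.\tag{3.2}$$

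*Proof.* We first remove the objectives with large tolerances. Fix $k\ge1$. For integers $0\le q_i\le\lceil L_i\rceil$, $i>k$, the set

$$X_q=\{x\in X:R_i(x)\le q_i\varepsilon_i\text{ for }i>k\}$$

is compact and convex. On each nonempty $X_q$, take an efficient test set for the first $k$ objectives. Their union is a test set for the whole problem: given $x$, choose $q_i=\lceil R_i(x)/\varepsilon_i\rceil$, so that the terms of (2.2) with $i>k$ are non-positive on $X_q$. The union is efficient, because a point strictly better than a point of $X_q$ also lies in $X_q$.

For $k=1$, one minimizer of $R_1$ on each $X_q$ suffices. This proves the first assertion, and also (3.2) when $L_2<T$. Otherwise, take the largest $k$ with $L_k\ge T$. This reduces (3.2) to the case in which $L_i\ge T$ for all $i$.

In this case, rescale the numerators so that all tolerances equal $1$ and $0\le R_i\le L_i$. Given $x\in X$ and a nonzero $\mu\ge0$, let $\theta$ be the positive multiple of $(\mu_i/G_i(x))_i$ with $\max_i\theta_i=1$. Write $p_i=\theta_iL_i$. We multiply $\theta$ by a factor in $[1,1/\eta]$ and choose functions $\psi_i$ fitting the resulting pairs $(\theta_i,R_i(x))$. For $i\ge3$, we take $\psi_i\in\mathcal E(L_i)$. For $i=1,2$, at least one of the following cases applies.

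1. Suppose that $p_1\le\eta$. Use the factor $1$, and take $\psi_1\equiv\eta/L_1$ and $\psi_2\in\mathcal E(L_2)$.
2. Suppose that $p_1\ge\eta^2L_2$. Choose the factor so that $\theta_1=\eta^j$ for an integer $0\le j\le2+\Lambda/T$. Take $\psi_1\equiv\theta_1$ and $\psi_2\in\mathcal E(L_2)$.
3. Suppose that $\eta<p_1\le\eta p_2$. A factor in $[1,2)$ makes $P=p_2$ a power of two in $[1,2L_2]$. Take $\psi_2\equiv\theta_2=P/L_2$ and $\psi_1\in\mathcal A(L_1,P)$.
4. Suppose that $\eta\max\{1,p_2\}<p_1<\eta^2L_2$. A factor in $[1,2)$ makes $P=p_1/\eta^2$ a power of two in $[1,2L_2]$, and then $p_2\le\eta P$. Take $\psi_1\equiv\theta_1=\eta^2P/L_1$ and $\psi_2\in\mathcal A(L_2,P)$.

The sum of $\sqrt P$ over these powers of two is at most $C\sqrt{L_2}$. Hence at most $C(1+\Lambda/T)\sqrt{TL_2}$ pairs $(\psi_1,\psi_2)$ occur, and the number of tuples $(\psi_1,\dots,\psi_l)$ is bounded by (3.2). Let $S$ contain one point from Lemma 3.1 for each tuple.

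Let $y\in S$ belong to the tuple chosen for $(x,\mu)$. Put $b_i=G_i(x)G_i(y)\in[1,\kappa^2]$ and $d_i=R_i(y)-R_i(x)$. By Definition 3.2, inequality (3.1) and $\max_i\theta_i\ge1$,

$$\sum_ib_i\theta_i(d_i-1)\le\sum_ib_i\psi_i(R_i(y))d_i+\sum_ib_i\Big(\eta-\frac{\theta_i}2\Big)\le l\kappa^2\eta-\frac12=0.$$

The vector $(b_i\theta_i)_i$ is a positive multiple of $(\mu_iG_i(y))_i$, so this is (2.2). □

**Corollary 3.5.** *If $l=2$, every problem satisfying (2.1) has an efficient ε-test set with at most $CB(\varepsilon,\kappa)$ points.*

*Proof.* If $\varepsilon_1=0$, then $B=L_2$ and the first assertion of Theorem 3.4 applies. Otherwise, apply (3.2) with $\kappa e^\Lambda$ in place of $\kappa$, which replaces $T$ by $T+\Lambda$. □

For constant denominators, any number of objectives can be reduced to two.

**Theorem 3.6.** *Every problem satisfying (2.1) with $\kappa=1$ has an efficient ε-test set of size at most*

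$$CB(\varepsilon,1)=C\sqrt{L_2\cdots L_l\,\min\{L_2,1+\Lambda\}}.$$

*Proof.* Here every $R_i$ is convex. Rescale the objectives $i\ge2$ so that they have tolerance $1$ and range in $[0,L_i]$. For $j\ge2$ and a power of two $P\in[1,2L_j]$, put $P_i=\min\{2L_i,P\}$ for $i\ge2$. Consider the functions

$$\Phi(r)=\frac{Pr_j}{L_j}+\frac12\sum_{i\ne1,j}\Big(z_i+\frac{\sqrt{P_i}\,r_i}{L_i}\Big)_+^2,\qquad z_i\in\tfrac1l\mathbb Z,\quad|z_i|\le\sqrt{P_i}+1.$$

Each $\Phi$ is convex and non-decreasing on $\mathbb R^l$, and strictly increasing in $r_j$. Moreover, $0\le\Phi\circ R\le5lP$. Since $P_j=P_2=P$, we have $\prod_{i\ne1,j}P_i=\prod_{i\ge3}P_i$. Thus there are at most $C\prod_{i\ge3}\sqrt{L_i}$ functions for each $P$.

We claim that if $\mu\ge0$ and $0\le\rho_i\le L_i$ for $i\ge2$, then some $\Phi$ and some $\lambda\ge0$ satisfy

$$\sum_{i\ge2}\mu_i(r_i-\rho_i-1)\le\lambda\Big[\Phi(r)-\Phi(\rho)-\frac12\Big]\qquad\text{for all }r\in\mathbb R^l.\tag{3.3}$$

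If $\mu_2=\dots=\mu_l=0$, take $\lambda=0$. Otherwise, scale $\mu$ so that $1\le\max_{i\ge2}\mu_i<2$ and $P=\max_{i\ge2}\mu_iL_i$ is a power of two. Let $j$ attain the latter maximum. For $i\ne1,j$, the number $a_i=\mu_iL_i/\sqrt{P_i}$ lies in $[0,\sqrt{P_i}]$. We can therefore choose $z_i$ with

$$b_i=z_i+\sqrt{P_i}\,\rho_i/L_i\in[a_i,a_i+1/l].$$

For every real $b$,

$$\tfrac12b_+^2-\tfrac12b_i^2\ge a_i(b-b_i)-\tfrac12(b_i-a_i)^2.$$

Summing gives $\Phi(r)-\Phi(\rho)\ge\sum_{i\ge2}\mu_i(r_i-\rho_i)-\frac12$. Since $\sum_{i\ge2}\mu_i\ge1$, inequality (3.3) holds with $\lambda=1$.

Now let $S_\Phi$ be an efficient test set for the two convex objectives $(R_1,\Phi\circ R)$ with tolerances $(\varepsilon_1,\frac12)$. After normalization, the second tolerance is $1/(10lP)$. We decrease the first tolerance to this value if it is larger. By Corollary 3.5, we can choose

$$|S_\Phi|\le C\sqrt{P\min\{P,\,1+\Lambda+\log(2L_2/P)\}}.$$

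Let $S=\bigcup_\Phi S_\Phi$. Since $\sum_P\sqrt{P(1+\log(2L_2/P))}\le C\sqrt{L_2}$, the set $S$ has the stated size. Its points are robust weakly efficient, by the monotonicity of $\Phi$. Given $(x,\mu)$, choose $(\Phi,\lambda)$ from (3.3) with $\rho=R(x)$. The test property of $S_\Phi$ for the weights $(\mu_1,\lambda)$ then gives (2.2). □

**Corollary 3.7.** *Let $\infty>L_1\ge\dots\ge L_l\ge1$, and let $K\subseteq\prod_i[0,L_i]$ be nonempty, compact and convex. There are polytopes with*

$$K^-\subseteq K\subseteq K^+\subseteq K^-+[-1,1]^l$$

*such that the number of vertices of $K^-$ and the number of facets of $K^+$ are at most*

$$C\sqrt{L_2\cdots L_l\,\min\{L_2,\,1+\log(L_1/L_2)\}}.$$

*Proof.* Apply the preceding proof to $X=K$, with the coordinates as objectives and all tolerances equal to $1$. The planar set

$$\Pi_\Phi=\operatorname{co}\{(y_1,\Phi(y)):y\in S_\Phi\}-(1,\tfrac12)+\mathbb R^2_+$$

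contains $(x_1,\Phi(x))$ for all $x\in K$. It is defined by at most $|S_\Phi|+1$ inequalities with non-negative coefficients. The points $r$ for which $(r_1,\Phi(r))$ violates a given inequality form an open convex set disjoint from $K$. Choose a closed half-space that contains $K$ and misses this set.

Repeat this for all $2^l$ coordinate reflections of the box. Let $K^-$ be the convex hull of all the test points, and let $K^+$ be the intersection of the box with all the half-spaces.

If $\rho\in K^+$, then $(\rho_1,\Phi(\rho))\in\Pi_\Phi$ for every $\Phi$. By (3.3), for each $\mu\ge0$ there is $y\in K^-$ with $\langle\mu,y-\rho\rangle\le\|\mu\|_1$. The reflections give the same statement for all $\mu\in\mathbb R^l$. By separation, $\rho\in K^-+[-1,1]^l$. □

For comparison, the bound $(L_1\cdots L_l)^{(l-1)/(2l)}$ from [4] is at least $\sqrt{L_2\cdots L_l}\,(L_1/L_2)^{(l-1)/(2l)}$.

## 4. Lower bound theorems

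All problems in this section have linear numerators and denominators on a simplex. They are instances of UMFP, already with singleton uncertainty sets.

**Lemma 4.1.** *Let $r^k\in[0,1]^l$, $g^k\in[1,\kappa]^l$ and $\mu^k\in\mathbb R^l_+$ for $k=1,\dots,n$, and put*

$$a_{kj}=\sum_{i=1}^l\mu_i^kg_i^j\,(r_i^j-r_i^k-\varepsilon_i).$$

*If $a_{kj}>|a_{kk}|$ whenever $j\ne k$, then $N(\varepsilon,\kappa)\ge n$.*

*Proof.* Let $X$ be the standard simplex in $\mathbb R^n$, and put $F_i(x)=\sum_jx_jg_i^jr_i^j$ and $G_i(x)=\sum_jx_jg_i^j$. Let $S$ be an ε-generator. For each $k$, some $y\in\operatorname{co}S$ has $R(y)\le r^k+\varepsilon$, and therefore $\sum_ja_{kj}y_j\le0$. By linearity, some $y\in S$ satisfies this last inequality. The hypothesis forces $y_k>1/2$, so different indices $k$ give different points of $S$. □

**Theorem 4.2.** *For all $\varepsilon$ and $\kappa$ as in Section 1, $N(\varepsilon,\kappa)\ge cB(\varepsilon,\kappa)$.*

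*Proof.* Put $\alpha=\log\kappa$, $\lambda_1=L_2$ and $\beta_1=1+\min\{\Lambda,L_2\}$. For $i\ge3$, put $\lambda_i=L_i$ and $\beta_i=1$. For $i\ne2$, define

$$\omega_i=\alpha+\beta_i/2,\qquad h_i=36l\big/\sqrt{\lambda_i\min\{\lambda_i,\omega_i\}}.$$

We index the data of Lemma 4.1 by the vectors $t=(t_i)_{i\ne2}$ with $t_i\in h_i\mathbb Z\cap[0,1]$. There are at least $\prod_{i\ne2}h_i^{-1}\ge cB$ such vectors. Set

$$r_i^t=e^{\beta_i(t_i-1)},\qquad g_i^t=e^{\alpha t_i},\qquad\mu_i^t=\frac{\lambda_i}{\beta_ir_i^tg_i^t}\qquad(i\ne2),$$

$$r_2^t=1-\frac1{lL_2}\sum_{i\ne2}\lambda_it_i,\qquad g_2^t=1,\qquad\mu_2^t=lL_2.$$

Let $d=s-t$. For $i\neq2$, we have $\lambda_i\varepsilon_ie^{\beta_i}\le e$, and so $\mu_i^tg_i^s\varepsilon_i\le3e^{\alpha d_i}$. Hence $|a_{tt}|\le4l$ and

$$a_{ts}\ge-l+\sum_{i\ne2}\big[\lambda_i\chi_i(d_i)-3e^{\alpha d_i}\big],\tag{4.1}$$

where

$$\chi_i(u)=e^{\alpha u}\,\frac{e^{\beta_iu}-1}{\beta_i}-u=\int_0^1u\big(e^{(\alpha+\beta_i\sigma)u}-1\big)\,d\sigma.$$

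The integrand is non-negative and non-decreasing in $\sigma$. Therefore,

$$\chi_i(u)\ge\tfrac12u(e^{\omega_iu}-1)\ge\tfrac14\min\{|u|,\omega_iu^2\}\max\{1,e^{\alpha u}\}.$$

If $d_i\ne0$, then $|d_i|\ge h_i$, and the corresponding bracket in (4.1) is at least $9l-3$. If $d_i=0$, it equals $-3$. Thus $a_{ts}\ge5l$ for $s\ne t$, and Lemma 4.1 applies. □

**Corollary 4.3.** *If $\kappa=1$, or $l=2$, or $\varepsilon_2\le e\kappa\varepsilon_1$, then*

$$cB(\varepsilon,\kappa)\le N(\varepsilon,\kappa)\le CB(\varepsilon,\kappa).$$

*The vertex bound in Corollary 3.7 is optimal, up to a factor depending on $l$, for every box considered there.*

*Proof.* Combine Theorem 4.2 with Theorem 3.6, Corollary 3.5 and Theorem 3.4, respectively. For the last assertion, take the problem of Theorem 4.2 with $\kappa=1$, and let $K$ be $R(X)$ with its $i$-th coordinate multiplied by $L_i$. Since $R$ is linear, choosing a preimage of each vertex of $K^-$ gives an ε-generator. □

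We now show that the restrictions in Corollary 4.3 cannot simply be dropped. For $\xi=(s,p,m,t)$ and $\xi'=(s',p',m',t')$, write $\Delta s=s'-s$, and similarly for the other coordinates. Define

$$\Gamma(\xi,\xi')=\Delta t-\tfrac12(p+p')\Delta s+\Delta m\,\Delta s.$$

This function will arise by linearizing (1.1) around constant denominators. For $\xi_0=(s_0,p_0,m_0,t_0)$, $\alpha,\beta>0$ and $H\in\mathbb R$, consider the map

$$A\xi=\Big(s_0+\alpha s,\ \ p_0+\beta p+H\alpha s,\ \ m_0+\beta m,\ \ t_0+\alpha\beta t+p_0\alpha s+\tfrac12H\alpha^2s^2\Big).\tag{4.2}$$

Direct substitution gives

$$\Gamma(A\xi,A\xi')=\alpha\beta\,\Gamma(\xi,\xi').\tag{4.3}$$

For $n>0$, put $\mathcal B_n=\{\xi:0\le s,t\le n,\ |p|\le1,\ |m-s|\le1\}$.

**Lemma 4.4.** *There are $n\ge9$, $h\in(0,\frac12]$ and maps $A_1,\dots,A_J$ of the form (4.2), with $\alpha_j=h$, $0.9h\le\beta_j\le1.1h$ and $|H_j|\le0.1$, such that:*

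*(i) $A_j(\mathcal B_n)\subseteq\mathcal B_n$ for all $j$;*

*(ii) $\Gamma(A_j\xi,A_{j'}\xi')>0$ whenever $j<j'$ and $\xi,\xi'\in\mathcal B_n$;*

*(iii) $\sum_j(\alpha_j\beta_j)^{3/2}>1$.*

*Proof.* For $z=(z_1,z_2)$ and $\phi=z_1+z_2$, put

$$V=z_2+\tfrac1{10}\sin\phi,\qquad M=z_1+\tfrac1{10}\sin\phi,\qquad W=1+\tfrac1{10}\cos\phi.$$

Subscripts on $V$ and $M$ denote partial derivatives, so $V_2=M_1=W$. Let $\Sigma(z)=(z_1,V_1,M,V)$.

Suppose that $z'-z=(\sigma,\tau)$ with $\tau\ge0$, and put $\phi'=\phi+\sigma+\tau$. Then $\Gamma(\Sigma(z),\Sigma(z'))=\tau+\sigma^2+E/10$, where

$$E=(1+\sigma)(\sin\phi'-\sin\phi)-\tfrac\sigma2(\cos\phi+\cos\phi').$$

If $|\sigma|\ge1$, then $|E|\le5\sigma^2$. If $|\sigma|\le1$, then $|\partial_\tau E|\le5/2$, and at $\tau=0$ the trapezoid rule gives $|E|\le\sigma^2+|\sigma|^3/12$. In both cases,

$$\Gamma(\Sigma(z),\Sigma(z'))\ge\tfrac12(\tau+\sigma^2).\tag{4.4}$$

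The function $W$ is non-constant and has mean $1$ over a period. By Jensen's inequality, $W^{3/2}$ has mean greater than $1$. We can therefore fix $n\ge9$ such that, with $q=n+2\sqrt n$,

$$q^{-2}\int_{[1,n-1]^2}W^{3/2}\,dz>1.\tag{4.5}$$

In the rest of this proof, implied constants depend only on $n$.

Let $Z=(qh\mathbb Z\times qh^2\mathbb Z)\cap[1,n-1]^2$, ordered first by $z_2$ and then by $z_1$. For $z\in Z$, let $A_z$ be the map (4.2) with

$$\xi_0=\Sigma(z),\qquad\alpha=h,\qquad\beta=hW(z),\qquad H=V_{11}(z).$$

The set $\Sigma([1,n-1]^2)$ is a compact subset of the interior of $\mathcal B_n$, so (i) holds for small $h$. The sum in (iii) equals $h^3\sum_{z\in Z}W(z)^{3/2}$, which tends to the left side of (4.5) as $h\to0$. Hence (iii) also holds for small $h$.

To prove (ii), let $z$ precede $z'$. Write $z'-z=(\sigma,\tau)$ and $D=|\sigma|+\sqrt\tau$. Let $p_0,m_0$ and $p_0',m_0'$ be the middle coordinates of $\Sigma(z)$ and $\Sigma(z')$. We have

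$$A_z\xi=\Sigma(z)+(e_1,e_2,e_3,\ p_0e_1+O(h^2)),\qquad e_1,e_2,e_3=O(h),$$

and similarly for $A_{z'}\xi'$. Consequently, $\Gamma(A_z\xi,A_{z'}\xi')-\Gamma(\Sigma(z),\Sigma(z'))$ equals

$$\tfrac12(p_0'-p_0)(e_1+e_1')+(m_0'-m_0)(e_1'-e_1)+\sigma\big(e_3'-e_3-\tfrac12(e_2+e_2')\big)+O(h^2).$$

This is $O(hD+h^2)$, while the right side of (4.4) is at least $D^2/4$. Thus (ii) holds whenever $D\ge C_0h$, for a constant $C_0$ independent of $h$.

Suppose now that $D<C_0h$. Then $z'-z=(iqh,jqh^2)$ with bounded integers $i,j$. Either $j\ge1$, or $j=0$ and $i\ge1$. Put

$$\xi''=(s'',p'',m'',t'')=\xi'+(iq,0,iq,jq).$$

By Taylor's formula at $z$ and the identities $V_2=M_1=W$, the coordinates of $A_{z'}\xi'$ are

$$z_1+hs'',\qquad V_1+hWp''+V_{11}hs''+O(h^2),\qquad M+hWm''+O(h^2),$$

$$V+h^2Wt''+V_1hs''+\tfrac12V_{11}h^2(s'')^2+O(h^3).$$

Hence $A_z^{-1}A_{z'}\xi'=\xi''+O(h)$, and (4.3) gives

$$\Gamma(A_z\xi,A_{z'}\xi')=h^2W(z)\,[\Gamma(\xi,\xi'')+O(h)].$$

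Both $\xi$ and $\xi''$ satisfy $|p|\le1$ and $|m-s|\le1$. Therefore,

$$\Gamma(\xi,\xi'')\ge t''-t+(s''-s)^2-3|s''-s|\ge t''-t+\tfrac12(s''-s)^2-\tfrac92.$$

If $j\ge1$, then $t''-t\ge2\sqrt n$. If $j=0$, then $t''-t\ge-n$ and $s''-s\ge2\sqrt n$. In both cases $\Gamma(\xi,\xi'')\ge1$, so (ii) holds for small $h$. □

**Lemma 4.5.** *Let $n$ be as in Lemma 4.4. There are absolute constants $\gamma,c_0>0$ with the following property. For every $\vartheta\in(0,1)$, there is a sequence of at least $\vartheta^{-3/2-\gamma}$ points of $\mathcal B_n$ such that, whenever $\xi$ precedes $\xi'$,*

$$\Gamma(\xi,\xi')\ge c_0\big[\vartheta+|\Delta s|\,(|\Delta m|+|\Delta p|^2)\big].\tag{4.6}$$

*Proof.* Put $\pi_j=\alpha_j\beta_j<1$. By Lemma 4.4(iii), there is $\gamma>0$ with $\sum_j\pi_j^{3/2+\gamma}=1$.

Define the weight of a word $j_1\cdots j_k$ as $\pi_{j_1}\cdots\pi_{j_k}$. Consider the words of weight at most $\vartheta$ whose proper prefixes all have weight greater than $\vartheta$. Every infinite word has exactly one such prefix. Hence their weights, raised to the power $3/2+\gamma$, sum to $1$, and there are at least $\vartheta^{-3/2-\gamma}$ of them. Order them lexicographically, and assign to each the point $A_{j_1}\cdots A_{j_k}(0)\in\mathcal B_n$.

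Let $\xi$ precede $\xi'$, and let the longest common prefix of their words have length $k$. Let $\alpha=h^k$ and $\beta\ge(0.9h)^k$ be the products of the $\alpha_j$ and of the $\beta_j$ along this prefix. Then $\alpha\beta>\vartheta$. By compactness, the values in Lemma 4.4(ii) have a positive lower bound $c'$. Thus (4.3) gives $\Gamma(\xi,\xi')\ge c'\alpha\beta$.

By (4.2), $|\Delta s|\le n\alpha$ and $|\Delta m|\le(n+2)\beta$. Each $A_j$ multiplies $\max\{|\Delta s|,|\Delta p|\}$ by at most $1.2h$. Since $h\le\frac12$, it follows that

$$|\Delta p|^2\le n^2(1.2h)^{2k}\le n^2\beta.$$

So the bracket in (4.6) is at most a constant times $\alpha\beta$. □

**Theorem 4.6.** *Let $\gamma>0$ be the constant of Lemma 4.5. For every $l\ge3$ and $\kappa>1$, there is $c(l,\kappa)>0$ such that*

$$N\big((0,\delta,\dots,\delta),\kappa\big)\ge c(l,\kappa)\,\delta^{-l/2-\gamma}\qquad\text{for all }\delta\in(0,1].$$

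*This holds already for linear data with only one non-constant denominator.*

*Proof.* Constants in this proof may depend on $l$ and $\kappa$, and we may assume that $\delta$ is small. Take the sequence of Lemma 4.5, with $\vartheta$ chosen below. Form all pairs $(\xi,u)$, where $\xi$ is in the sequence and $u=(u_4,\dots,u_l)$ has coordinates in $\sqrt\vartheta\,\mathbb Z\cap[0,1]$. There are at least $\vartheta^{-l/2-\gamma}$ pairs. Number them $k=1,2,\dots$ in a way that respects the order of the points $\xi$.

Fix a small $\lambda\in(0,1)$, independent of $\vartheta$. If the $k$-th pair is $(\xi,u)$ with $\xi=(s,p,m,t)$, set

$$r_2^k=\frac14+\frac{\lambda t-s}{4n}+\frac1{2l}\sum_{i\ge4}(1-u_i)^2,\qquad r_3^k=\frac s{4n},\qquad r_i^k=u_i\quad(i\ge4),$$

$$\mu_2^k=1,\qquad\mu_3^k=\sqrt{\frac{1-\lambda p}\kappa}\;e^{-\lambda m},\qquad\mu_i^k=\frac{1-u_i}l\quad(i\ge4),$$

$$g_3^k=\sqrt{\kappa(1-\lambda p)}\;e^{\lambda m},\qquad g_i^k=1\quad(i\ne3).$$

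All these $r_i^k$ lie in $[0,1]$. Since $1<\sqrt\kappa<\kappa$, we have $g_3^k\in[1,\kappa]$ for small $\lambda$.

Let $(\xi',u')$ be the $j$-th pair, with $j>k$. Then

$$\mu_3^kg_3^j=\sqrt{(1-\lambda p)(1-\lambda p')}\;e^{\lambda\Delta m}=1-\tfrac\lambda2(p+p')+\lambda\Delta m+O\big(\lambda^2(|\Delta m|+|\Delta p|^2)\big).$$

It follows that

$$\sum_{i\ge2}\mu_i^kg_i^j(r_i^j-r_i^k)=\frac\lambda{4n}\Gamma(\xi,\xi')+\frac{|u'-u|^2}{2l}+O\big(\lambda^2|\Delta s|(|\Delta m|+|\Delta p|^2)\big).$$

If $\xi\ne\xi'$ and $\lambda$ is small, (4.6) shows that the error is at most half of the first term. If $\xi=\xi'$, the error vanishes and $|u'-u|^2\ge\vartheta$. In both cases, the sum is at least $c_1\vartheta$ for a constant $c_1>0$. There is also a constant $C_1$ with $\sum_{i\ge2}\mu_i^kg_i^j\le C_1$ for all $j,k$.

The exact objective handles the indices $j<k$. For $Q>1$, put

$$r_1^k=Q^{-k},\qquad\mu_1^k=\delta Q^k.$$

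The numbers in Lemma 4.1 then satisfy $|a_{kk}|\le C_1\delta$ and

$$a_{kj}\ge c_1\vartheta-(C_1+1)\delta\quad(j>k),\qquad a_{kj}\ge\delta(Q-1)-2C_1\quad(j<k).$$

Choose $\vartheta=2(C_1+1)\delta/c_1$, and then choose $Q$ large. We obtain $a_{kj}>|a_{kk}|$ for all $j\ne k$, and Lemma 4.1 completes the proof. □

For these tolerances, $B(\varepsilon,\kappa)\le T^{(l-2)/2}\delta^{-l/2}$. Thus $N/B$ grows at least as fast as $\delta^{-\gamma}$ for each fixed $\kappa>1$, whereas it stays bounded for $\kappa=1$.

**Example 4.7.** *For three objectives and $\delta\to0$, the results above give the following orders of $N(\varepsilon,\kappa)$.*

| $\varepsilon$ | $\kappa=1$ | fixed $\kappa>1$ |
|---|---|---|
| $(\delta,\delta,\delta)$ | $\delta^{-1}$ | $\delta^{-1}$ |
| $(\delta^2,\delta^2,\delta)$ | $\delta^{-3/2}$ | $\delta^{-3/2}$ |
| $(\delta^2,\delta,\delta)$ | $\delta^{-1}\sqrt{\log(1/\delta)}$ | between $\delta^{-1}\sqrt{\log(1/\delta)}$ and $\delta^{-1}\log(1/\delta)$ |
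| $(0,\delta,\delta)$ | $\delta^{-3/2}$ | between $\delta^{-3/2-\gamma}$ and $\delta^{-2}$ |

## 5. Conclusions

On a compact feasible set, the parametric criterion of [19] can be checked, with an additional tolerance ε, on a finite set of robust weakly efficient solutions, provided that at most one component of ε is zero. Formula (1.2) gives the optimal worst-case size of a test set for convex problems, for two ratios, and for any number of ratios when $\varepsilon_2\le e\kappa\varepsilon_1$. With at least three objectives, one of them exact, a single nearly constant denominator can raise the exponent above its convex value.

The order of $N(\varepsilon,\kappa)$ remains open when $l\ge3$, $\kappa>1$ and $\Lambda$ is much larger than $T$. In particular, for $\varepsilon=(0,\delta,\dots,\delta)$ we have shown only that the exponent lies between $l/2+\gamma$ and $l-1$, and we have not computed $\gamma$.

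## References

1. M. Alshahrani, Convergence rates for $\ell_p$ norm minimization in convex vector optimization, arXiv:2605.14324, 2026.
2. G. Antonelli, R. Young, Vertical curves and vertical fibers in the Heisenberg group, preprint, 2024.
3. S. Arya, G. D. da Fonseca, D. M. Mount, Optimal area-sensitive bounds for polytope approximation, *Proc. 28th Symposium on Computational Geometry*, 2012, 363–372.
4. S. Arya, D. M. Mount, Optimal volume-sensitive bounds for polytope approximation, *Proc. 39th Symposium on Computational Geometry*, 2023.
5. G. Bonnet, Polytopal approximation of elongated convex bodies, *Adv. Geom.*, **18** (2018), 105–114.
6. E. M. Bronshteyn, L. D. Ivanov, The approximation of convex sets by polyhedra, *Siberian Math. J.*, **16** (1975), 852–853.
7. S. Compton, G. Lugosi, J. Mourtada, J. Qian, N. Zhivotovskiy, Ratio covers of convex sets and optimal mixture density estimation, arXiv:2602.16142, 2026.
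8. I. Diakonikolas, M. Yannakakis, Succinct approximate convex Pareto curves, *Proc. 19th ACM-SIAM Symposium on Discrete Algorithms*, 2008, 74–83.
9. W. Dinkelbach, On nonlinear fractional programming, *Manage. Sci.*, **13** (1967), 492–498.
10. R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory*, **10** (1974), 227–236.
11. K. Fan, A minimax inequality and applications, In: O. Shisha (ed.), *Inequalities III*, Academic Press, 1972, 103–113.
12. P. C. Fishburn, Dominance in SSB utility theory, *J. Econ. Theory*, **34** (1984), 130–148.
13. B. L. Gorissen, Robust fractional programming, *J. Optim. Theory Appl.*, **166** (2015), 508–528.
14. A. Herzel, C. Bazgan, S. Ruzika, C. Thielen, D. Vanderpooten, One-exact approximate Pareto sets, *J. Glob. Optim.*, **80** (2021), 87–115.
15. N. T. T. Huong, Approximate solutions in linear fractional vector optimization, arXiv:2412.08454, 2024.
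16. J. E. Hutchinson, Fractals and self similarity, *Indiana Univ. Math. J.*, **30** (1981), 713–747.
17. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29** (1962), 341–346.
18. C. H. Papadimitriou, M. Yannakakis, On the approximability of trade-offs and optimal access of web sources, *Proc. 41st Symposium on Foundations of Computer Science*, 2000, 86–92.
19. S. Soleimani Manesh, M. Saraj, M. Alizadeh, M. Momeni, On robust weakly ε-efficient solutions for multi-objective fractional programming problems under data uncertainty, *AIMS Math.*, **7** (2022), 2331–2347. doi: 10.3934/math.2022132.
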